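# Representative Committees in a Metric Space under Districts and Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of $k$ representatives from $n$ agents in a metric space when the committee must also obey an outside rule, such as one seat per district. The axiom NORP of Jerrett and Anshelevich forbids over-representing any region of the space. We determine exactly which matroid rules are compatible with it. A matroid has a NORP basis in every metric if and only if, for every group of agents, some basis gives that group at most its proportional number of seats, rounded up. In particular, any $k$ districts of equal size admit a NORP committee, and any population can be partitioned into NORP committees of any prescribed sizes. The theorem generalizes Haxell's theorem on independent transversals. Its proof is topological, and gives neither an efficient algorithm nor a cost bound.

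Without outside rules, we compute in polynomial time, for any $0<\varepsilon\le 1/2$, a lottery that gives all agents equal chances. Every outcome satisfies $(1+\varepsilon)$-approximate Proportionally Representative Fairness and $(2+4/\varepsilon)$-approximate NORP. The expected cost is at most twice the optimum for every monotone symmetric norm. Finally, we show that NORP is incompatible with metric Justified Representation, correcting an earlier claim.

## 1 Introduction

A representative committee can fail in two ways: a large, cohesive group may have too few members near it, or a small region may hold too many. Jerrett and Anshelevich [2025] formalized the second failure for committees in a metric space, and showed that both can be avoided at once.

Let $N$ be a set of $n$ agents with a pseudometric $d$. A *committee* is a set of $k$ agents. The *share* of a group $A$ is $p(A)=k|A|/n$, its proportional number of seats. For nonempty $S\subseteq N$, let $D(S)$ be its diameter, and let
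$$\Gamma_\alpha(S)=\{v\in N : d(v,x)\le \alpha D(S)\text{ for some }x\in S\},\qquad \Gamma(S)=\Gamma_1(S).$$

**Definition 1.1** (Aziz et al. [2024]). A committee $X$ satisfies *$\alpha$-Proportionally Representative Fairness* ($\alpha$-PRF) if $|X\cap\Gamma_\alpha(S)|\ge\lfloor p(S)\rfloor$ for every nonempty $S\subseteq N$.

**Definition 1.2** (Jerrett and Anshelevich [2025]). A committee $X$ satisfies the *$\beta$-No Over-Representation Property* ($\beta$-NORP) if $p(\Gamma_\beta(S))>|S|-1$ for every nonempty $S\subseteq X$.

We omit the factor when it is 1. The first statement of NORP in their paper centers the balls at all of $X$. We follow their Section 3 and their proofs, which center the balls at $S$ and give the stronger axiom.

**Committees under Outside Rules.** The known algorithms for NORP choose the representatives and their constituencies together: each representative covers the nearest $n/k$ agents who remain. Real committees seldom have this freedom. Seats are tied to districts, departments or demographic quotas, which may have nothing to do with the metric.

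Suppose that someone draws $k$ districts of $n/k$ agents each, perhaps with the aim of concentrating power. Can we always elect one agent per district and still satisfy NORP? A greedy choice will not do. One representative can rule out almost $n/k$ other agents, so two can rule out a whole district.

More generally, let the admissible committees be the bases of a matroid. There is one obvious obstruction. If the rule forces some group to hold more seats than its share rounded up, then NORP fails whenever that group lives apart from everyone else.

**Definition 1.3.** A matroid of rank $k$ on $N$ is *balanced* if for every $C\subseteq N$ some basis has at most $\lceil p(C)\rceil$ members in $C$.

### Our Contributions

Our main result (Theorem 5.1) is that this obstruction is the only one. **A matroid has a NORP basis in every metric if and only if it is balanced.** The condition looks at one group at a time and ignores distances. Yet it lets a single committee satisfy exponentially many overlapping constraints at all scales, with no loss in either the quota or the radius. The theorem has the following consequences.

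- NORP is compatible with any equal-size districts and any nested proportional quotas, even if an arbitrary set of fewer than $n/k$ agents refuses to serve. Without districts or quotas, PRF and NORP can hold together under the same refusals (Corollary 5.6).
- The population can be partitioned into NORP committees of any prescribed sizes, even if each committee is judged in its own metric (Corollary 5.7).
- Haxell's theorem on independent transversals is a special case (Corollary 5.8).

We also find two limits. Districts, NORP and equal selection chances cannot always be had together (Proposition 4.2). NORP is also incompatible with metric Justified Representation (Proposition 4.3), so one part of the main theorem of Jerrett and Anshelevich [2025] is incorrect as stated.

Lastly, we consider cost and computation without outside rules (Theorem 6.1). Jerrett and Anshelevich ask whether a PRF committee of at most twice the optimal sum cost can be found in polynomial time in a general metric. We show that it can. They also ask about $\ell$-centrum objectives. We obtain the same factor 2 for all of these, with either exact PRF or approximate versions of both axioms.

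| Result | Side condition | PRF | NORP | Equal chances | Expected cost ratio | Poly-time |
|---|---|---|---|---|---|---|
| Theorem 5.1 | any balanced matroid | – | 1 | – | – | – |
| Corollary 5.6 | fewer than $n/k$ refusals | 1 | 1 | – | – | – |
| Corollary 5.7, $k\mid n$ | everyone serves once | – | 1 | yes | 2 | – |
| Theorem 6.1, $\varepsilon=0$ | none | 1 | – | yes | 2 | yes |
| Theorem 6.1, $0<\varepsilon\le\frac12$ | none | $1+\varepsilon$ | $2+4/\varepsilon$ | yes | 2 | yes |

*Table 1: Summary of guarantees. A dash means that no guarantee is claimed.*

## 2 Related Work

Proportionality in metric spaces was introduced by Chen et al. [2019]. Later work developed axioms for groups that deserve several seats [Aziz et al., 2024; Kalayci et al., 2024; Kellerhals and Peters, 2024]. Cookson et al. [2026] found the optimal approximation of the core when the agents are candidates. Ebadian and Micha [2025] combined equal selection chances with an approximate core by choosing one agent from each of $k$ greedily formed groups. These works bound representation from below.

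Upper bounds are classical in apportionment, and Baychkov et al. [2026] recently developed them for approval elections. The closest work to ours is that of Jerrett and Anshelevich [2025]. They obtain PRF and NORP together with a 4-approximation of the sum cost, and show that a factor of 2 is unavoidable under either axiom. They do not consider outside rules or lotteries.

Our main proof uses tools from the theory of independent transversals. Haxell [2001] proved that a graph of maximum degree $\Delta$, partitioned into parts of size at least $2\Delta$, has an independent set meeting every part. The topological approach is due to Aharoni and Haxell [2000] and Meshulam [2003], and Aharoni and Berger [2006] extended it to matroids.

The deletion–contraction step in Lemma 5.3 is Meshulam's for graphs, and appears for hypergraphs in Aharoni et al. [2024, Theorem 7.6]. What is new here is the connectivity bound for NORP, together with the rule for choosing edges that yields it. Aharoni et al. [2007] proved a lottery version of Haxell's theorem. Proposition 4.2 shows that this version does not extend to NORP.

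## 3 Model and Techniques

We do not assume that $k$ divides $n$. To handle this, we give each agent $k$ *tokens* located at that agent, and call any set of $n$ tokens a *unit*. A group $A$ then owns $np(A)$ tokens. A lottery over committees gives *equal chances* if it selects each agent with probability $k/n$.

We write $r$ for the rank function of a matroid $M$ and $\operatorname{cl}$ for its closure. A *flat* is a set equal to its closure. The least number of members that a basis can have in $C$ is $k-r(N\setminus C)$. Hence $M$ is balanced if and only if
$$r(A)\ge\lfloor p(A)\rfloor\quad\text{for all }A\subseteq N. \tag{1}$$

A nonempty set $S$ is *crowded* if $p(\Gamma(S))\le |S|-1$. Thus NORP says that the committee has no crowded subset.

For a simplicial complex $K$, let $K[W]$ consist of its faces contained in $W$. Let $C_s(K)$ be the rational vector space spanned by its oriented faces with $s$ vertices, including the empty face when $s=0$. Let $h_s(K)$ be the homology of this chain complex at $C_s(K)$, that is, reduced homology in dimension $s-1$. All $h_s$ vanish if $K$ is a cone or has no faces at all, and $h_s=0$ for $s<0$.

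**Techniques.** Forbidding a set $S$ changes the homology of a complex through the link of $S$, with a shift of $|S|-1$ degrees. If $S$ is crowded, its neighborhood has share at most $|S|-1$. So the shift pays exactly for discarding the neighborhood.

The difficulty is that crowded sets overlap, and this count breaks down for a set that has already lost some of its members. We avoid this by always treating a crowded set of largest diameter among those that meet the undiscarded agents. Any set that still meets the undiscarded agents afterwards is disjoint from it.

## 4 Basic Limits on Compatibility

We start with the easy direction of our characterization. An unbalanced rule violates both axioms, even approximately.

**Proposition 4.1.** *If $M$ is not balanced, then for any $\alpha,\beta\ge1$ there is a metric in which no basis satisfies $\alpha$-PRF and no basis satisfies $\beta$-NORP.*

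*Proof.* By (1), some $A$ has $r(A)+1\le p(A)$. Let $C=N\setminus A$. Put distinct agents at distance 1 if both lie in $A$ or both lie in $C$, and at distance $\alpha+\beta$ otherwise.

Let $X$ be a basis. We have $\Gamma_\alpha(A)=A$ and $|X\cap A|\le r(A)<\lfloor p(A)\rfloor$, so $\alpha$-PRF fails. The set $S=X\cap C$ has $|S|\ge k-r(A)\ge p(C)+1$ and $\Gamma_\beta(S)\subseteq C$, so $\beta$-NORP fails. ∎

Next we show that our main theorem cannot be strengthened to a lottery with equal chances.

**Proposition 4.2.** *There is a metric on nine agents, divided into $k=3$ equal districts, such that no lottery over NORP committees with one member per district gives equal chances.*

*Proof.* The districts are $\{a_1,a_2,a_3\}$, $\{b_1,b_2,b_3\}$ and $\{c_1,c_2,c_3\}$. Give the consecutive pairs of the path
$$b_1,\ c_3,\ a_2,\ b_3,\ a_1,\ b_2$$
the distances $11,12,13,14,15$. Put $a_3,b_3,c_3$ at mutual distance 16, and all other pairs at distance 20. This is a metric, since all positive distances lie in $[10,20]$.

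For each pair on the path, $\Gamma$ contains only that pair and the preceding agent, if there is one. So these pairs are crowded. The triple $\{a_3,b_3,c_3\}$ is also crowded, since its $\Gamma$ is $\{a_1,a_2,a_3,b_1,b_3,c_3\}$, which has share 2.

Suppose the lottery exists. Let $A_i,B_i,C_i$ be the events that $a_i,b_i,c_i$ are selected, each of probability $1/3$. We ignore outcomes of probability zero.

- $B_3$ excludes $A_1$ and $A_2$, so $B_3=A_3$.
- $B_2$ excludes $A_1$ and $B_3=A_3$, so $B_2=A_2$. Hence $B_1=A_1$.
- $C_3$ excludes $A_2$ and $B_1=A_1$, so $C_3=A_3$.

Thus the crowded triple is selected with probability $1/3$, a contradiction. ∎

Let $R(S)=\min_{c\in N}\max_{v\in S}d(c,v)$. A committee satisfies *$\alpha$-metric Justified Representation* ($\alpha$-mJR) if every set $S$ of $n/k$ agents has a member within distance $\alpha R(S)$ of a representative [Kellerhals and Peters, 2024].

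**Proposition 4.3.** *For every $1\le\alpha<2$, there is an instance in which no committee satisfies both $\alpha$-mJR and NORP.*

*Proof.* Take a tree with two centers at distance $\delta\in(\alpha-1,1)$, each with 11 leaves at distance 1. Let all 24 vertices be agents, and let $k=3$.

Suppose that a center is not selected. Choose a set $S$ of 8 unselected leaves of that center. Then $R(S)\le1$, while every representative is at distance at least $1+\delta>\alpha$ from $S$. So $\alpha$-mJR forces both centers to be selected. This pair is crowded, since its $\Gamma$ contains only the two centers. ∎

The October 2025 version of Jerrett and Anshelevich [2025] asserts that its main algorithm satisfies mJR along with NORP. Its proof assumes that the ball around the center of $S$ is still growing, but the algorithm stops that ball once its center is covered. Our example does not affect the PRF, NORP and cost claims of that theorem. Since they show that PRF implies 2-mJR, the threshold 2 in Proposition 4.3 is tight.

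## 5 Main Result: NORP under Every Balanced Rule

**Theorem 5.1.** *For a matroid $M$ of rank $k\ge1$ on $N$, the following are equivalent.*

1. *$M$ is balanced.*
2. *For every pseudometric on $N$, some basis of $M$ satisfies NORP.*
3. *For every pseudometric on $N$, some basis of $M$ satisfies PRF.*

The bases in (2) and (3) may differ. Proposition 4.1 shows that each of (2) and (3) implies (1), and the implication from (1) to (3) is a short application of Rado's theorem. The substance is that (1) implies (2).

We prove a weighted form of this implication. In it, $p$ is any positive weight function on $N$, extended to sets by summation, and crowded sets are defined using $p$. The triangle inequality is not needed.

**Theorem 5.2.** *Let $p:N\to\mathbb R_{>0}$, and let $d$ be a symmetric nonnegative function with $d(v,v)=0$ for all $v$. Let $M$ be a matroid of rank $k\ge1$ on $N$ such that*
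$$p(N\setminus F)>k-r(F)-1\quad\text{for every flat }F\ne N. \tag{2}$$
*Then some basis of $M$ has no crowded subset.*

The key step is the following lemma. For a family $H$ of subsets of $V\subseteq N$, let $K(H)$ be the complex of subsets of $V$ that contain no member of $H$. We allow $\emptyset\in H$, in which case $K(H)$ has no faces. Throughout, "crowded" refers to the original $N$, $d$ and $p$.

**Lemma 5.3.** *Let $W\subseteq V$, and suppose that every member of $H$ that meets $W$ is crowded. Then $h_s(K(H))=0$ for every integer $s<p(W)$.*

*Proof.* We use induction on $|H|$, for all $V$ and $W$ at once. If $W=\emptyset$, then $s<0$ and there is nothing to prove. If $W\neq\emptyset$ and no member of $H$ meets $W$, then $K(H)$ either has no faces or is a cone with apex any $w\in W$.

Otherwise, among the members of $H$ that meet $W$, choose $e$ with largest diameter. Define
$$H'=H\setminus\{e\}\ \text{ on }V,\qquad H''=\{f\setminus e: f\in H'\}\ \text{ on }V\setminus e .$$
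The faces of $K(H')$ that are not in $K(H)$ are exactly the sets $e\cup\tau$ with $\tau\in K(H'')$. So the quotient of the chain complex of $K(H')$ by that of $K(H)$ is the chain complex of $K(H'')$, shifted up by $|e|$. The long exact sequence of the pair contains
$$h_{s+1-|e|}(K(H''))\longrightarrow h_s(K(H))\longrightarrow h_s(K(H')).$$
The term on the right is zero by induction. It remains to show that the term on the left is zero.

Let $W''=W\setminus\Gamma(e)$, which is a subset of $V\setminus e$. Consider a member $f\setminus e$ of $H''$ that meets $W''$. Then $f$ meets $W$, so $f$ is crowded and $D(f)\le D(e)$.

We claim that $f$ is disjoint from $e$. If they shared an agent $x$, then every agent of $f$ would be within distance $D(f)\le D(e)$ of $x$. This would give $f\subseteq\Gamma(e)$, although $f$ meets $W''$. Hence $f\setminus e=f$, which is crowded.

So $H''$ and $W''$ satisfy the hypothesis of the lemma, and $|H''|<|H|$. Since $e$ is crowded,
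$$p(W'')\ge p(W)-(|e|-1)>s+1-|e|.$$
By induction, the term on the left is zero as well. ∎

The next lemma is the homological form of the matroidal Hall theorem of Aharoni and Berger [2006, Theorem 4.5]. We include a proof, by a standard trace argument, for completeness.

**Lemma 5.4.** *Let $M$ be a matroid of rank $k\ge1$ on $N$, and let $K$ be a simplicial complex on $N$ containing the empty face. Suppose that $h_s(K[N\setminus F])=0$ for every flat $F\ne N$ and every $s\le k-r(F)-1$. Then some basis of $M$ is a face of $K$.*

*Proof.* Suppose not. Then $\operatorname{cl}(\sigma)\ne N$ for every face $\sigma$ of $K$. Let $L$ be the complex whose faces are the chains $F_1\subsetneq\dots\subsetneq F_s$ of flats other than $N$. It is a cone with apex $\operatorname{cl}(\emptyset)$, so its homology vanishes.

We first construct a chain map $\varphi:C(L)\to C(K)$ that fixes the empty face and satisfies
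$$\varphi(c)\in C_s(K[N\setminus F_1])\quad\text{for every }c=(F_1\subsetneq\dots\subsetneq F_s),\ s\ge1 .$$
We proceed by induction on $s$. The least flat of each nonempty proper face of $c$ contains $F_1$, so $\varphi(\partial c)$ is a cycle in $C_{s-1}(K[N\setminus F_1])$. Ranks increase strictly along $c$ and are at most $k-1$, so $s-1\le k-r(F_1)-1$. By hypothesis the cycle is a boundary in $K[N\setminus F_1]$. Let $\varphi(c)$ be a chain there with this boundary.

Next let $\psi:C(K)\to C(L)$ be barycentric subdivision, followed by the simplicial map $\tau\mapsto\operatorname{cl}(\tau)$. It fixes the empty face. If $\sigma\ne\emptyset$, then each flat occurring in $\psi(\sigma)$ is the closure of a nonempty subset of $\sigma$, and therefore meets $\sigma$.

Now take a nonempty face $c$ of $L$, with least flat $F_1$. Every face occurring in $\varphi(c)$ is nonempty and disjoint from $F_1$, so $c$ has coefficient zero in $\psi\varphi(c)$. Thus $\psi\varphi$ has trace 0 on $C_s(L)$ for $s\ge1$, and trace 1 on $C_0(L)$. By the Hopf trace formula, the alternating sum of these traces equals the alternating sum of the traces on homology. The first sum is 1 and the second is 0, a contradiction. ∎

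*Proof of Theorem 5.2.* Let $K$ be the complex of sets with no crowded subset. For a flat $F\neq N$, apply Lemma 5.3 with $V=W=N\setminus F$, taking $H$ to be the family of all crowded subsets of $W$. By (2), we obtain $h_s(K[N\setminus F])=0$ for all $s\le k-r(F)-1$. Lemma 5.4 now gives the basis. ∎

For PRF we use the greedy partition of Jerrett and Anshelevich, applied to tokens. For $i=1,\dots,k$, let $U_i$ be a unit of smallest diameter among the tokens not yet used, and let $V_i$ be the set of owners of its tokens.

**Lemma 5.5.** *Any committee of distinct agents $x_i\in V_i$, $i=1,\dots,k$, satisfies PRF.*

*Proof.* Fix $S$, and let $\ell=\lfloor p(S)\rfloor$. The diameters of the units $U_i$ are nondecreasing. Once those of diameter at most $D(S)$ are removed, fewer than $n$ tokens of $S$ remain, since otherwise the next unit would also have diameter at most $D(S)$. As $S$ owns at least $\ell n$ tokens, at least $\ell$ of the removed units contain a token of $S$. Their representatives lie in $\Gamma(S)$. ∎

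*Proof of Theorem 5.1.* It remains to derive (2) and (3) from (1). Let $M$ be balanced. Every flat satisfies $p(F)<r(F)+1$, and so $p(N\setminus F)>k-r(F)-1$. Theorem 5.2 gives a NORP basis.

For any $I\subseteq\{1,\dots,k\}$, the set $\bigcup_{i\in I}V_i$ owns at least $n|I|$ tokens. So it has share at least $|I|$, and hence rank at least $|I|$. By Rado's theorem [1942], this condition guarantees distinct $x_i\in V_i$ that form an independent set. This set is a basis, and it satisfies PRF by Lemma 5.5. ∎

We now give three consequences.

**Corollary 5.6.** *Let $L$ be any set of fewer than $n/k$ agents. For each of the following requirements separately, some NORP committee avoids $L$ and meets that requirement.*

1. *It has one member in each of $k$ given districts that partition $N$ into sets of size $n/k$.*
2. *It has $\lfloor p(A)\rfloor$ or $\lceil p(A)\rceil$ members in each group $A$ of a given laminar family.*
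3. *It satisfies PRF.*

*Proof.* Suppose that a matroid of rank $k$ satisfies $r(A)\ge p(A)$ for all $A$. Turn the agents of $L$ into loops. The new rank of $A$ is $r(A\setminus L)>p(A)-1$. So the new matroid still has rank $k$ and is balanced, and Theorem 5.1 applies. We exhibit a suitable matroid in each case.

In the first two cases, the admissible committees are the bases of a matroid (see Murota [2003] for laminar constraints). The constraints are totally unimodular and are satisfied by the constant vector $k/n$. So some lottery over the bases gives equal chances, and $r(A)\ge\mathbb E|X\cap A|=p(A)$.

In the third case, use the transversal matroid of $V_1,\dots,V_k$, whose bases of size $k$ satisfy PRF by Lemma 5.5. Give the pair $(v,i)$ weight equal to the fraction of $U_i$ owned by $v$. This is a fractional matching between agents and units, and its restriction to $A$ has value $p(A)$. By the integrality of bipartite matching, $r(A)\ge p(A)$. ∎

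**Corollary 5.7.** *Let $k_1,\dots,k_m$ be positive integers with sum $n$, and let $d_1,\dots,d_m$ be pseudometrics on $N$. Then $N$ can be partitioned into committees $X_1,\dots,X_m$ such that $|X_i|=k_i$ and $X_i$ satisfies NORP with respect to $d_i$ and $k_i$.*

*Proof.* Work on $N\times\{1,\dots,m\}$, with weights $p(v,i)=k_i/n$. Use $d_i$ inside the $i$-th copy, and a distance larger than all of these between different copies. Let the bases be the sets that contain exactly one copy of each agent. The copies of an agent have total weight 1, so (2) holds.

Theorem 5.2 gives a partition $X_1,\dots,X_m$ in which no $X_i$ has a crowded subset. If $X_i$ is nonempty, then $|X_i|-1<p(\Gamma(X_i))\le k_i$. Hence $|X_i|\le k_i$ for all $i$. Both sides sum to $n$, so equality holds throughout. ∎

In particular, when $k$ divides $n$, the agents can serve in rotation: each serves exactly once, and every committee satisfies NORP.

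**Corollary 5.8.** *Suppose that the edges of a graph can be ordered so that, for each edge $xy$, the edges up to and including $xy$ that touch $x$ or $y$ cover at most $q$ vertices. Then for every partition of the vertices into parts of size at least $q$, some independent set meets every part.*

*Proof.* Give the edges increasing lengths in $(1,2)$, give non-edges length 2, and give each vertex weight $1/q$. Every edge is then crowded. Apply Theorem 5.2 to the partition matroid, which satisfies (2) because each part has weight at least 1. ∎

In a graph of maximum degree $\Delta\ge1$, any order works with $q=2\Delta$. This is Haxell's theorem.

## 6 Approximate Fairness at Low Cost

We now drop the outside rule and ask for low cost, equal chances and an efficient algorithm. The cost of a committee $X$ to agent $v$ is $c_v(X)=\sum_{x\in X}d(v,x)$, and $c(X)$ denotes the vector of these costs. We evaluate it by a monotone norm $f$ that is symmetric under permutations of the coordinates. This includes the sum objective and each $\ell$-centrum objective, which is the sum of the $\ell$ largest costs.

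**Theorem 6.1.** *Given rational distances and a rational $\varepsilon\in[0,1/2]$, we can compute in polynomial time an explicit lottery with equal chances such that:*

1. *every outcome satisfies $(1+\varepsilon)$-PRF;*
2. *if $\varepsilon>0$, every outcome satisfies $(2+4/\varepsilon)$-NORP;*
3. *for every monotone symmetric norm $f$, we have $\mathbb E f(c(X))\le2\min_{|O|=k}f(c(O))$.*

For a given $f$, the best committee in the support is therefore a deterministic 2-approximation. For the sum objective, no smaller factor is possible under $\alpha$-PRF for any finite $\alpha$ [Jerrett and Anshelevich, 2025].

Our algorithm takes an ordering of the agents from best to worst. As in Truncated Greedy Capture [Kalayci et al., 2024], it covers one unit at a time at increasing radii. There are two changes. First, it searches for a core in the graph-theoretic sense, which avoids the hard problem of finding a unit of smallest diameter. Second, nearby candidates are merged before they can be elected. This step is reminiscent of the local pivotal method in survey sampling [Grafström et al., 2012].

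Let $Z$ be the set of uncovered tokens. Each token in $Z$ has a *delegate*, initially its owner. The *cell* of an agent consists of the tokens in $Z$ delegated to it, and the agent is *active* if its cell is nonempty.

The *$t$-core* is the largest $C\subseteq Z$ in which every token has at least $n$ tokens of $C$, counting itself, within distance $t$. It is found by repeatedly deleting tokens that fail this test. It contains every unit in $Z$ of diameter at most $t$.

Let $t_0$ be half the smallest positive distance, or 1 if there is none, and let $t_j=2^jt_0$.

> **Algorithm 1.** Let $t$ run in increasing order through $0$, all pairwise distances, and all $t_j\le D(N)$. At each time $t$, perform these steps in order.
>
> 1. **Elect.** While the $t$-core $C$ is nonempty, choose $z\in C$ whose delegate $x$ is best. Form a unit $U_x$ by taking the cell of $x$ and adding tokens of $C$ within distance $t$ of $z$. Elect $x$, and remove $U_x$ from $Z$.
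> 2. **Merge.** If $t=t_j$ for some $j$, go through the agents from best to worst. Each agent that is still active takes over the cells of all worse active agents within distance $\varepsilon t_j/2$.

**Lemma 6.2.** *Algorithm 1 is well defined, runs in polynomial time, and elects $k$ distinct agents. From the merge at $t_j$ until the next merge, each uncovered token is within distance $\varepsilon t_j$ of its delegate, and active agents are more than $\varepsilon t_j/2$ apart.*

*Proof.* The separation follows directly from the merge step. A token changes delegate at most once per merge, so its distance from its delegate is at most $\sum_{i\le j}\varepsilon t_i/2\le\varepsilon t_j$.

Initially each cell has $k\le n$ tokens. After the merge at $t_j$, each cell has diameter at most $2\varepsilon t_j\le t_j$. The $t_j$-core is empty at that moment, so each cell has fewer than $n$ tokens. Hence $U_x$ can always be formed.

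An elected agent becomes inactive, and an inactive agent stays inactive. At time $D(N)$ the core is all of $Z$, since $|Z|$ is a multiple of $n$. So exactly $k$ distinct agents are elected. The number of times considered is polynomial in the input length. ∎

Before the first merge, elections occur only at time 0, since $t_0$ is below every positive distance. For these elections, $U_x$ lies at distance 0 from $x$. If $x$ is elected at a time $t\in(t_j,t_{j+1}]$, then Lemma 6.2 gives
$$d(x,u)\le t+\varepsilon t_j\le\min\{(1+\varepsilon)t,\ (2+\varepsilon)t_j\}\quad\text{for all }u\in U_x. \tag{3}$$

**Lemma 6.3.** *The output of Algorithm 1 satisfies $(1+\varepsilon)$-PRF.*

*Proof.* Fix $S$. After the elections at time $D(S)$, fewer than $n$ tokens of $S$ are uncovered. So at least $\lfloor p(S)\rfloor$ representatives elected by then cover a token of $S$. By (3), each of them is within distance $(1+\varepsilon)D(S)$ of $S$. ∎

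**Lemma 6.4.** *If $\varepsilon>0$, the output of Algorithm 1 satisfies $\beta$-NORP for $\beta=2+4/\varepsilon$.*

*Proof.* Singletons satisfy the condition trivially. Let $S$ be a set of at least two representatives, and let $y$ be the last of them to be elected.

Take any other $x\in S$. If $x$ was elected at a time in $(t_j,t_{j+1}]$, then both $x$ and $y$ were active at that time, so $D(S)>\varepsilon t_j/2$. By (3), all of $U_x$ lies within distance $(2+\varepsilon)t_j<\beta D(S)$ of $x$. If $x$ was elected at time 0, then $U_x$ lies at distance 0. This accounts for $(|S|-1)n$ distinct tokens owned by $\Gamma_\beta(S)$.

Just after the second-to-last member of $S$ is elected, $y$ is still active. So its cell contains a token that we have not yet counted. If that election took place at time 0, this token is at distance 0 from $y$. If it took place in $(t_j,t_{j+1}]$, the distance is at most $\varepsilon t_j<2D(S)$. In both cases the token is owned by $\Gamma_\beta(S)$, and so $p(\Gamma_\beta(S))>|S|-1$. ∎

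**Lemma 6.5.** *Any lottery with equal chances satisfies part 3 of Theorem 6.1.*

*Proof.* Fix a committee $O$. Averaging the triangle inequality over the members of $O$ gives
$$c_v(X)\le c_v(O)+\frac1k\sum_{x\in X}c_x(O)\quad\text{for every agent }v.$$
The last term does not depend on $v$, and its expectation is $\mu=\frac1n\sum_{u\in N}c_u(O)$. Hence $\mathbb E f(c(X))\le f(c(O))+f(\mu\mathbf 1)$. The vector $\mu\mathbf 1$ is the average of all permutations of $c(O)$, so $f(\mu\mathbf 1)\le f(c(O))$. ∎

This lemma also gives the cost ratio listed for Corollary 5.7 in Table 1, by drawing one committee of the rotation uniformly at random.

*Proof of Theorem 6.1.* Given $w:N\to\mathbb Q$, run Algorithm 1 with smaller values of $w$ ranked as better. A delegate is never worse than the owner of its token, and $x$ is the best delegate of any token in $U_x$. So $w(x)$ is at most the average of $w$ over the owners of the tokens in $U_x$. Summing over the units gives
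$$\sum_{x\in X}w(x)\le\frac kn\sum_{v\in N}w(v). \tag{4}$$

Consider the linear system in the variables $(w,\theta)$ given by
$$\frac kn\sum_{v\in N} w(v)\le\theta,\qquad \sum_{x\in X}w(x)\ge\theta+1\ \text{ for every possible output }X.$$
By (4), every point violates some constraint, and Algorithm 1 finds one in polynomial time. The ellipsoid method [Grötschel et al., 1988] therefore produces polynomially many outputs whose constraints, together with the first one, are already infeasible.

The constant vector $k/n$ lies in the convex hull of the indicator vectors of these outputs. Otherwise a suitably scaled separating hyperplane would satisfy those constraints. A linear program finds the convex combination, which is the required lottery. Lemmas 6.3, 6.4 and 6.5 give its three properties. ∎

## 7 Conclusion

We showed that a matroid rule is compatible with NORP in every metric exactly when it does not itself force some group above its rounded-up share. This covers equal-size districts, nested proportional quotas, and rotation of the whole population.

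Three questions remain. First, can the committee of Theorem 5.1 be found in polynomial time? By Corollary 5.8, such an algorithm would also make Haxell's theorem algorithmic at its exact threshold. Second, does every balanced matroid have a single basis satisfying both PRF and NORP? Third, without outside rules, is there always a lottery with equal chances whose outcomes satisfy both axioms exactly? By Lemma 6.5, this would give the optimal cost ratio of 2 under exact PRF and NORP, which we have not proved. Proposition 4.2 shows that such a lottery cannot come from choosing within arbitrary equal districts.
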